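# A Constant Number of Anchors Determines a Random Regular Graph from Its Heat Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor-based spectral methods try to locate a hidden node of a known graph from a few observations. We show that, on random regular graphs, exact diffusion data at a constant number of anchors determine the graph itself. Fix a degree $r\ge3$ and choose $k$ random anchors in a random $r$-regular graph on $n$ vertices. With probability at least $1-Ce^{-ck}-o(1)$, the heat kernel between the anchors at a single rational time determines the graph among all finite connected graphs. A constant number of anchors also identifies every set of sources, of any size. The proof shows that the walk vectors of the anchors generate the whole integer lattice. Its main ingredient is a bound on the zeros of eigenvectors that holds over all finite fields simultaneously.

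## I. Introduction

A standard way to give coordinates to the nodes of a graph is to record their relation to a few anchors. Yan, Xie, Liu and Wang [1] study this on random regular graphs, where almost all neighborhoods look alike. They propose *constant-shot identifiability*: diffusion geometry should let a number of anchors independent of $n$ identify a hidden source. They list several simultaneous sources as a further goal.

The observations in [1] are shortest-path distances, and for those the conclusion of [1, Theorem 1(ii)] cannot hold. The diameter is $O(\log n)$, so $k$ distances take only $(\log n)^{O(k)}$ values. For fixed $k$, every decoder therefore misses a uniform source with probability $1-o(1)$. This obstruction does not apply when the anchors observe the diffusion itself.

**Motivation:** *How much of a large random regular graph can a constant number of anchors determine from the diffusion they observe?*

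We prove that they determine the sources, the number of vertices and every edge. This is a generic uniqueness theorem for the inverse heat problem on bounded-degree expanders.

**Outline & Primary Contributions:** Section II discusses earlier work, and Section III sets up notation. Section IV states and proves the results. Section V describes their limits. The contributions are:

1. With probability at least $1-\eta-o(1)$, the heat kernel on $O(\log(1/\eta))$ random anchors determines a random $r$-regular graph.
2. As a consequence, the graph is determined by the spectra of a bounded number of its vertex-deleted subgraphs.
3. We bound eigenvalue multiplicities and the zero sets of eigenvectors uniformly over all primes and all eigenvalues.

## II. Literature Review

### A. Anchors and Inverse Problems on Graphs

The sequels [2], [3] to [1] study node localization from anchor distances and spectral encodings on a known graph. Benjamini, Kozma, Lovász, Romik and Tardos [4] asked what an observer at one vertex can learn from a random walk on an unknown graph.

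The closest uniqueness theorem is due to Blåsten, Isozaki, Lassas and Lu [5]. They recover a graph from heat data on a set of vertices under their Two-Points Condition. That condition requires observed vertices with a unique nearest unobserved vertex, so it fails for scattered anchors in a regular graph. Other methods recover coefficients or sources by propagating information from a zero forcing set [6], [7]. Such sets have linear size in random regular graphs [8].

### B. Spectral Characterization

Van Dam and Haemers [9] asked whether almost all graphs are determined by their spectrum. Wang and Xu [10] and Wang [11] gave arithmetic criteria, in terms of the walk matrix, for a graph to be determined by its generalized spectrum. Our last step uses their idea that integrality forces an orthogonal equivalence to be a permutation. O'Rourke and Touri [12] proved that the walk matrix of a dense random graph has full rank over $\mathbb R$.

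### C. Sparse Random Matrices

Huang [13] and Mészáros [14] studied kernels of random regular graphs modulo a prime; see also [15]. Nguyen and Wood [16] treated all primes at once for matrices with independent entries. For real eigenvectors and eigenvalues at fixed degree, see [17], [18].

We borrow three further ideas. The star–edge entropy inequality and its use on eigenvectors come from Backhausz and Szegedy [19], [20]. Counting zero patterns of polynomials follows Rónyai, Babai and Ganapathy [21] and Nelson [22]. Tracking a corank along a random process follows Costello, Tao and Vu [23].

### D. Gap Analysis

To our knowledge, no earlier result determines a random regular graph from heat data on $o(n)$ vertices. The arithmetic approach must exclude certain eigenvectors modulo every prime and for every eigenvalue. The fields involved can have $\exp(\Theta(n^2))$ elements, while the graph contains only $O(n\log n)$ random bits. First-moment counts over a fixed field do not reach this range.

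## III. Preliminaries

### A. Graphs and Notations

Fix $r\ge3$ and let $n\to\infty$ with $rn$ even. Let $G\sim\mathcal G_{n,r}$ be a uniformly random simple $r$-regular graph on $V=[n]$, with adjacency matrix $A$. Put
$$L=I-A/r,\qquad K_t=e^{-tL}.$$
For an arbitrary finite graph $G'$, let $L'$ be its combinatorial Laplacian divided by $r$, and let $K'_t=e^{-tL'}$. The two definitions agree on $r$-regular graphs.

The *anchors* $a_1,\dots,a_k$ are independent uniform vertices, independent of $G$. Their *walk vectors* are the vectors $A^j\mathbf e_{a_i}$ with $j\ge0$ and $i\le k$.

A *random star* $(v_0,\dots,v_r)$ consists of a uniform vertex $v_0$ and its neighbors in uniformly random order. Each $v_i$ is uniform on $V$.

Constants depend only on $r$, logarithms are natural, and $H$ is Shannon entropy. "W.h.p." means with probability $1-o(1)$. We always assume that $n$ is large.

### B. Eigenvectors over Finite Fields

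A *point* is a maximal ideal $\mathfrak m$ of $\mathbb Z[X]$. It determines a finite field $\mathbb F=\mathbb Z[X]/\mathfrak m=\mathbb F_p[\lambda]$, where $\lambda$ is the image of $X$. Write $q=|\mathbb F|$. At most $q$ points have a given value of $q$.

For a point and sets $D,Z\subseteq V$, define
$$\mathcal E(D,Z)=\Big\{x\in\mathbb F^V:\ x|_Z=0,\ \ \sum_{u\sim v}x_u=\lambda x_v\ \text{ for all } v\notin D\Big\}.$$
The *multiplicity* of the point is $\nu_G(\mathfrak m)=\dim\mathcal E(\emptyset,\emptyset)$. The spaces $\mathcal E(D,Z)$ and $\mathcal E(Z,D)$ are the kernels of a submatrix of $A-\lambda I$ and of its transpose. Hence
$$\dim\mathcal E(D,Z)-\dim\mathcal E(Z,D)=|D|-|Z|.\tag{1}$$

For a subspace $\mathcal Y\subseteq\mathbb F^V$, let $\rho_v\in\mathcal Y^*$ denote evaluation at $v$. The *class* of $v$ is $\{u:\rho_u=\rho_v\}$. We call $v$ a *common zero* if $\rho_v=0$.

A set $D\subseteq V$ is *sparse* if any two distinct vertices of $D$ are adjacent or at distance greater than $4r+4$.

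## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *For every $r\ge3$ there are constants $k_0,C,c>0$ with the following properties. Fix $k$ and an algebraic number $t>0$, for example $t=1$.*

*(i) (Sources.) If $k\ge k_0$, then w.h.p. the $k$ numbers $(K_tf)(a_i)$ determine $f$ among all vectors in $\mathbb Q^V$. In particular, they determine any set of sources. Readings over a time interval determine any $f\in\mathbb R^V$.*

*(ii) (Graph.) The following holds with probability at least $1-Ce^{-ck}-o(1)$. Let $G'$ be any finite connected graph with vertices $a'_1,\dots,a'_k$ such that*
$$K'_t(a'_i,a'_j)=K_t(a_i,a_j)\qquad\text{for all } i,j\le k.$$
*Then there is an isomorphism $G\to G'$ that sends each $a_i$ to $a'_i$.*

Adding anchors preserves the conclusion of (ii) as it is obtained below. It therefore holds w.h.p. when $k\to\infty$ arbitrarily slowly.

**Corollary 1.** *With probability at least $1-Ce^{-ck}-o(1)$, the adjacency spectra of $G$, of the graphs $G-a_i$ and of the graphs $G-\{a_i,a_j\}$ determine $G$ among all graphs with $k$ marked vertices.*

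Both statements follow from an arithmetic theorem.

**Theorem 2.** *There are constants $\alpha,k_0,C,c>0$ such that the following hold for fixed $m$ and $k$.*

*(i) W.h.p., at every point, every nonzero $x\in\mathcal E(\emptyset,\emptyset)$ has at most $(q^{-1}+n^{-\alpha})n$ zero coordinates.*

*(ii) $\Pr[\max_{\mathfrak m}\nu_G(\mathfrak m)>m]\le Ce^{-cm}+o(1)$.*

*(iii) If $k\ge k_0$, the walk vectors span $\mathbb R^V$ w.h.p. With probability at least $1-Ce^{-ck}-o(1)$, they generate the group $\mathbb Z^V$.*

The heart of the proof is part (i). An entropy argument first shows that a high-dimensional solution space has only a small constant fraction of common zeros. We apply this to the dual space in (1). It follows that a large zero set makes many eigenvector equations redundant. If the eigenvector takes many distinct values, these equations predict edges of $G$, and a random graph has no description that short. If it takes few values, a second entropy argument shows that they are equidistributed.

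### B. Setup: Properties of the Random Graph

We use the configuration model, a uniform pairing of $rn$ half-edges. It is simple with probability bounded away from zero, and conditioned on simplicity it gives $\mathcal G_{n,r}$ [24]. We also use Friedman's theorem [25]: w.h.p. all eigenvalues of $A$ except the largest have absolute value at most $2\sqrt{r-1}+0.01<r$.

**Lemma 3.** *Put $\theta=1/(4r+4)$. There are constants $\kappa,\delta_0\in(0,1)$ such that w.h.p. $G$ has the following properties.*

*(P1) If $|T|=\tau n$, then both $\Pr[v_0\in T,v_1\notin T]$ and $\Pr[v_1\in T,v_r\notin T]$ are at least $\kappa\tau(1-\tau)$.*

*(P2) Every set of $N$ vertices with $1\le N\le\delta_0n$ spans fewer than $(1+\theta)N$ edges.*

*(P3) For every labeling $f$ of $V$ with at most $n^{1/(2r+2)}$ labels, the variables $Y_i=f(v_i)$ satisfy*
$$H(Y_0,\dots,Y_r)\ge\tfrac r2H(Y_0,Y_1)-n^{-1/3}.$$

*Proof.* The steps $v_0\to v_1$ and $v_1\to v_r$ have the symmetric transition matrices $A/r$ and $(A^2-rI)/(r(r-1))$. Both have a constant spectral gap by Friedman's theorem. Applying the gap to the indicator of $T$ gives (P1).

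For (P2), let $E=\lceil(1+\theta)N\rceil$. For small $\delta_0$, the expected number of offending $N$-sets in the configuration model is at most
$$\binom nN\binom{(rN)^2}{E}n^{-E}\le\big(C(N/n)^\theta\big)^N.$$
The sum over $N\le\delta_0n$ is $o(1)$.

For (P3), use the labels $1,\dots,M$ with $M=\lfloor n^{1/(2r+2)}\rfloor$. Give each vertex the word formed by its own label and the labels across its $r$ half-edges. The empirical law $\tau$ of these words has at most $(n+1)^{\sqrt n}$ possible values. At most $e^{nH(\tau)}$ assignments of words have a given law $\tau$.

An assignment gives each half-edge an ordered pair of labels. Let $N_{ab}=N_{ba}$ count these pairs, and let $\pi$ be their empirical law. The probability that the pairing is consistent with the assignment is
$$\frac{\prod_{a<b}N_{ab}!\,\prod_a(N_{aa}-1)!!}{(rn-1)!!}\le\Big(rn\,\frac{\prod_{a,b}N_{ab}!}{(rn)!}\Big)^{1/2}\le e^{-\frac{rn}2H(\pi)+O(\sqrt n\log n)}.$$
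By a union bound, w.h.p. every labeling satisfies $H(\tau)\ge\frac r2H(\pi)-n^{-1/3}$. Finally, $\pi$ is the law of $(Y_0,Y_1)$. The law of $(Y_0,\dots,Y_r)$ is an average of permuted copies of $\tau$, so its entropy is at least $H(\tau)$. ∎

Put $\delta=\delta_0/(r+1)$ and $\varepsilon=\kappa/10$. Throughout the next subsection, $G$ satisfies (P1)–(P3).

### C. Support and Entropy Tools

**Lemma 4.** *If $D$ is sparse, then at every point each nonzero $x\in\mathcal E(D,\emptyset)$ has more than $\delta n$ nonzero coordinates.*

*Proof.* Let $S$ be the support of $x$, and suppose $|S|\le\delta n$. A vertex outside $S$ with exactly one neighbor in $S$ violates the eigenvector equation, so it lies in $D$.

Take a component of the subgraph induced by $S$ and its neighbors. Suppose it has $N$ vertices, of which $N_S$ lie in $S$ and $N_1$ are leaves. Then $N\le(r+1)N_S\le\delta_0n$. The leaves lie in $D$ and are pairwise nonadjacent, so their pairwise distances exceed $4r+4$.

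We claim that $N_1\le N_S/2$.

- If $N_1\ge2$, the balls of radius $2r+2$ around the leaves, taken in the component, are disjoint and have at least $2r+2$ vertices each. Hence $N_1\le N/(2r+2)\le N_S/2$.
- If $N_S=1$, the $r$ neighbors of that vertex all lie in $D$. They are therefore pairwise adjacent, and $N_1=0$.
- Otherwise $N_1\le1\le N_S/2$.

Vertices of $S$ have degree at least $3$ in the component. So it has at least $N+(N_S-N_1)/2\ge(1+\theta)N$ edges, contrary to (P2). ∎

**Lemma 5.** *Let $f$ be a labeling as in (P3). Put $h=H(Y_0)$ and $\beta=H(Y_r\mid Y_0,\dots,Y_{r-1})+n^{-1/3}$.*

*(a) $rh-H(Y_0,\dots,Y_{r-1})\le(r+1)\beta$.*

*(b) If some label occurs on at least $\varepsilon n$ vertices, then $h\le C_1(\beta+1)$ for a constant $C_1$.*

*Proof.* Let $I=2h-H(Y_0,Y_1)$. Property (P3) and subadditivity conditional on $Y_0$ give
$$rh-\tfrac r2I-\beta\le H(Y_0,\dots,Y_{r-1})\le rh-(r-1)I.$$
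Since $r\ge3$, this forces $I\le2\beta$, and (a) follows.

For (b), let $\iota(v)$ be minus the logarithm of the fraction of vertices labeled $f(v)$. Let $J$ be minus the logarithm of the probability of the observed value of $(Y_0,\dots,Y_r)$. Define $J'$ in the same way for $(Y_0,\dots,Y_{r-1})$. Then $J\ge J'$ and $\mathbb E(J-J')\le\beta$.

The variable $W=\sum_{i<r}\iota(v_i)-J'$ satisfies $\mathbb Ee^{-W}\le1$, and $\mathbb EW\le(r+1)\beta$ by (a). Thus $\mathbb E|W|\le(r+1)\beta+2$, and
$$\mathbb E\Big|\sum_{i=0}^r\iota(v_i)-J-\iota(v_r)\Big|\le(r+2)\beta+2.$$
By symmetry the same bound holds with $\iota(v_1)$ as the last term. Hence $\mathbb E|\iota(v_1)-\iota(v_r)|\le2(r+2)\beta+4$.

Let $u,u'$ be independent uniform vertices. Integrating (P1) over the superlevel sets of $\iota$ gives
$$\kappa\,\mathbb E|\iota(u)-\iota(u')|\le\mathbb E|\iota(v_1)-\iota(v_r)|.$$
Restricting $u'$ to the frequent label shows that $\mathbb E|\iota(u)-\iota(u')|\ge\varepsilon(h-\log(1/\varepsilon))$. This proves (b). ∎

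**Lemma 6.** *There is a constant $m_0\ge1$ with the following property. At any point, let $\mathcal Y$ be a subspace of $\mathcal E(D,\emptyset)$, where $D$ is sparse and $|D|\le n/\log n$.*

*(a) If $\dim\mathcal Y\ge m_0$, then $\mathcal Y$ has fewer than $\varepsilon n$ common zeros.*

*(b) If $\dim\mathcal Y>m_0$, then every class has fewer than $\varepsilon n$ vertices. Moreover, $\rho_{v_0}$ and $\rho_{v_1}$ are linearly independent with probability at least $\kappa/2$.*

*Proof.* (a) Suppose there are at least $\varepsilon n$ common zeros.

*Step 1: Labels from a small alphabet.* Choose independent uniform additive homomorphisms $\chi_1,\chi_2,\dots:\mathcal Y^*\to\mathbb R/\mathbb Z$, and an independent uniform $\omega\in\mathbb R/\mathbb Z$. Let $f_\ell(v)$ list the dyadic intervals of length $2^{-\ell^2}$ that contain
$$\chi_i(\lambda^j\rho_v)+\omega,\qquad1\le i\le\ell,\quad 0\le j<\ell.$$
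There are at most $2^{\ell^4}$ labels, and $f_{\ell+1}$ determines $f_\ell$. All common zeros share one label. Let $h_\ell\le\ell^4$ be the entropy of $f_\ell(v_0)$, averaged over $(\chi,\omega)$.

*Step 2: The entropies stay bounded.* If $v_0\notin D$, then
$$\rho_{v_r}=\lambda\rho_{v_0}-\rho_{v_1}-\dots-\rho_{v_{r-1}}.$$
So the labels $f_{\ell+1}(v_0),\dots,f_{\ell+1}(v_{r-1})$ determine each of the $\ell^2$ numbers behind $f_\ell(v_r)$ to within $r2^{-(\ell+1)^2}$. Each of these numbers is uniform, because $\omega$ is. Rounding the estimates therefore predicts $f_\ell(v_r)$ with average error probability at most $r\ell^24^{-\ell}+1/\log n$.

For $\ell\le(\log n)^{1/5}$, Fano's inequality bounds the corresponding average conditional entropy by a constant. Conditioning on $f_\ell$ in place of $f_{\ell+1}$ adds at most $r(h_{\ell+1}-h_\ell)$. Averaging Lemma 5(b) now gives a constant $B$ with
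$$h_\ell\le B(h_{\ell+1}-h_\ell+1)\qquad\text{for all }\ell\le(\log n)^{1/5}.$$
If $h_\ell\ge2B$, then $h_{\ell+1}\ge(1+\frac1{2B})h_\ell$. Such exponential growth eventually contradicts $h_\ell\le\ell^4$. Hence $h_\ell<2B$ for each fixed $\ell$ once $n$ is large.

*Step 3: Few classes cover most vertices.* Fix $\ell\ge2$ with $(\ell-1)\log2>2B/\delta$. If $\rho_u\ne\rho_v$, then $\chi_i(\rho_u-\rho_v)$ is uniform on the subgroup of order $p$. It lies within $1/16$ of zero with probability at most $1/2$. So $\Pr[f_\ell(u)=f_\ell(v)]\le2^{-\ell}$.

If the class of $v$ has at most $2^{-\ell}n$ vertices, the expected frequency of its label is at most $2^{1-\ell}$. By Jensen's inequality, the fraction of such vertices is at most $h_\ell/((\ell-1)\log2)<\delta$. The other vertices form fewer than $2^\ell$ classes. If $\dim\mathcal Y\ge m_0:=2^\ell$, some nonzero member of $\mathcal Y$ vanishes on all of those classes. This contradicts Lemma 4.

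(b) For $\rho\in\mathcal Y^*$, the vertices with $\rho_v\in\mathbb F\rho$ are common zeros of $\ker\rho$. By (a) there are fewer than $\varepsilon n$ of them. Partition $V$ according to the subspace $\mathbb F\rho_v$. By (P1), the vertices $v_0,v_1$ lie in different parts with probability at least $\kappa(1-\varepsilon)$. One of them is a common zero with probability at most $2\varepsilon$. The difference is at least $\kappa/2$. ∎

### D. Counting Tools for All Fields at Once

The rank of a matrix over $\mathbb Z[X]$ *at* a prime ideal $\mathfrak p$ means its rank over the fraction field of $\mathbb Z[X]/\mathfrak p$.

**Lemma 7.** *(a) Let $T_1,\dots,T_N$ be matrices with at most $N$ rows and columns, where $N\ge2$. Suppose their entries have the form $a+a'X$ with integers $|a|,|a'|\le N$. Then there is a family of $N^{O(1)}$ prime ideals such that every point $\mathfrak m$ contains a member at which each $T_i$ has the same rank as at $\mathfrak m$.*

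*(b) Let $S\subseteq V$ and $m\ge0$, and let $p_0$ be a prime. Suppose $\dim\mathcal E(\emptyset,S)\le m$ at all points of characteristic $p_0$. Then the same bound holds over $\mathbb C$ for every $\lambda$, and it fails at no more than $n^{C_2}$ points, for a constant $C_2$.*

*Proof.* (a) For a prime ideal $\mathfrak p$, choose in each $T_i$ a largest minor outside $\mathfrak p$, counting the empty minor as $1$. Let $g_{\mathfrak p}$ be their product. Its degree and the bit length of its coefficients are $N^{O(1)}$. If $\mathfrak m\supseteq\mathfrak p$ and $g_{\mathfrak p}\notin\mathfrak m$, all ranks at $\mathfrak m$ and $\mathfrak p$ agree.

So it suffices to take the following ideals:

- the zero ideal;
- the $N^{O(1)}$ ideals $(f)$, where $f$ is an irreducible factor of $g_{(0)}$ in $\mathbb Z[X]$, possibly a prime number;
- for each such $f$, the points containing both $f$ and $g_{(f)}$.

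We count the last kind. If $f$ is a prime number, these points correspond to irreducible factors of the nonzero polynomial $g_{(f)}\bmod f$. Otherwise their characteristic $p$ divides the resultant of $f$ and $g_{(f)}$. This is a nonzero integer with $N^{O(1)}$ bits, by Mignotte's bound on the coefficients of a factor. For each such $p$, at most $\deg f$ points contain $f$, since $f$ is primitive.

(b) Apply (a) to the columns of $A-XI$ indexed by $V\setminus S$. The leading coefficient of $\det(A-XI)$ is $\pm1$, so the nullity is zero at $(0)$ and at every $(p)$.

At $(f)$ with $f$ irreducible and nonconstant, the nullity is the complex nullity at a root of $f$. It is zero unless $f$ divides $\det(A-XI)$. In that case $f$ lies in a point of characteristic $p_0$, where the nullity is at least as large. Thus the nullity is at most $m$ at every nonmaximal prime. Any point where it exceeds $m$ must itself belong to the family in (a). ∎

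Now fix
$$b=r^{4r+7},\qquad\gamma=\frac1{4r(14b+3)},\qquad s=\lceil n^{1-\gamma}\rceil,\qquad R=n^{1/(4r)}.$$
By greedy selection, any $bN$ vertices include $N$ vertices at pairwise distance greater than $4r+6$. A vertex is *light* for a subspace if its class has at most $n/R$ elements.

A *certificate* consists of a point, sets $D,Z$ of size at most $7bs$, and $s$ disjoint edges $u_iw_i$. The set $U$ of their endpoints must be disjoint from $D$, and we require
$$\mathcal E(D\cup U,Z)=\mathcal E(D,Z),\qquad\text{every }w_i\text{ is light for }\mathcal E(D,Z).\tag{2}$$

**Lemma 8.** *W.h.p. $G$ has no certificate.*

*Proof.* We count the pairings that give a simple graph with a certificate. First specify $D$, $Z$, the $s$ half-edges used at the $u_i$, the $s$ half-edges used at the $w_i$, and the pairing of all other half-edges.

These data determine the rows of $A$ outside $U$. They therefore determine the matrix over $\mathbb Z[X]$ whose kernel at each point is $\mathcal E(D\cup U,Z)$. They also determine the linear forms
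$$\Lambda_i(x)=\lambda x_{u_i}-\sum_{u\sim u_i,\ u\ne w_i}x_u.$$
At a given point, let $W_i$ be the set of vertices $w$ such that $\Lambda_i(x)=x_w$ for all $x\in\mathcal E(D\cup U,Z)$. Whether $w\in W_i$ depends on whether one added row raises the rank. By Lemma 7(a), the tuple $(W_1,\dots,W_s)$ takes only $n^{O(1)}$ values as the point varies. Specify this tuple next.

By (2), the equation at $u_i$ holds on all of $\mathcal E(D\cup U,Z)$. So $W_i$ is the class of $w_i$, and $|W_i|\le n/R$. There are thus at most $(n/R)^s$ ways to complete the pairing.

Since $(rn-1)!!\ge n^s(rn-2s-1)!!$, the probability of a certificate is at most
$$\Big(\sum_{i\le7bs}\binom ni\Big)^2\binom{rn}s^2n^{O(1)}R^{-s}\le n^{O(1)}\Big(\frac{e^2r^2(n/s)^{14b+2}}R\Big)^s\le n^{O(1)}\big(e^2r^2n^{-\gamma}\big)^s=o(1).\qquad∎$$

Call $G$ *good* if it satisfies (P1)–(P3) and has no certificate. By Lemmas 3 and 8, $G$ is good w.h.p.

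### E. Zero Sets of Eigenvectors

**Lemma 9.** *Let $G$ be good, let $D$ be sparse with $|D|\le4s$, and let $|Z_0|\ge7bs$. Then $\dim\mathcal E(D,Z_0)<R+m_0$ at every point.*

*Proof.* Choose a sparse set $Z\subseteq Z_0$ of size $7s$. Put $\mathcal X=\mathcal E(D,Z)$, which contains $\mathcal E(D,Z_0)$, and suppose $\dim\mathcal X\ge R+m_0$.

The vertices that are not light for $\mathcal X$ form fewer than $R$ classes. They are therefore common zeros of a subspace of dimension at least $m_0$. By Lemma 6(a), there are fewer than $\varepsilon n$ of them.

We build a certificate one edge at a time, starting from $U=\emptyset$. While $|U|<2s$, equation (1) shows that the dual space $\mathcal Y=\mathcal E(Z,D\cup U)$ has dimension at least $7s-4s-2s>m_0$. Apply Lemma 6(b) to $\mathcal Y$. Since $\kappa/2>\varepsilon$, there is an edge $uw$ such that $w$ is light for $\mathcal X$ and the evaluations at $u,w$ are independent on $\mathcal Y$. In particular $u,w\notin D\cup U$.

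Add $u$ and $w$ to $U$. This raises $|D\cup U|$ by two and lowers $\dim\mathcal E(Z,D\cup U)$ by two. By (1), $\dim\mathcal E(D\cup U,Z)$ does not change, so this space remains equal to $\mathcal X$. After $s$ steps we have a certificate, a contradiction. ∎

**Proposition 10.** *Every good graph satisfies the conclusion of Theorem 2(i), with $\alpha=\gamma/4$.*

*Proof.* Let $x\ne0$ lie in $\mathcal E(\emptyset,\emptyset)$. We may assume that $x$ vanishes on a set $Z$ of size $7bs$, since $7bs\le n^{1-\alpha}$. In this proof "light" refers to the span of $x$.

*Step 1: Fewer than $2bs$ vertices are light.* Otherwise choose $2s$ light vertices at pairwise distance greater than $4r+6$, and one edge at each. Their endpoints form a sparse set $U$ of size $4s$. Lemma 9 gives $\dim\mathcal E(U,Z)<R+m_0\le s$.

As long as some member of $\mathcal E(U,Z)$ violates the equation at a vertex of $U$, remove both ends of that vertex's edge from $U$. Each removal lowers the dimension. So we reach $\mathcal E(U,Z)=\mathcal E(\emptyset,Z)$ with at least $s$ edges left. Keep exactly $s$ of them; the equality persists. The classes of $\mathcal E(\emptyset,Z)$ refine the level sets of $x$, so this is a certificate with $D=\emptyset$, a contradiction.

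*Step 2: Approximate independence.* Give all light vertices one special label, and label every other vertex $v$ by $x_v$. There are at most $R+1$ labels. With probability $1-O(n^{-\gamma})$, none of $v_0,\dots,v_{r-1}$ is light, and then their labels determine the label of $v_r$. Fano's inequality gives $\beta=O(n^{-\gamma}\log n)$ in Lemma 5.

Let $\mu$ be the law of $x_{v_0}$, and put $\xi=n^{-\gamma/3}$. By Lemma 5(a), Pinsker's inequality and Step 1, the law of $(x_{v_0},\dots,x_{v_{r-1}})$ is within $\xi$ of $\mu^{\otimes r}$ in $\ell^1$.

*Step 3: Fourier coefficients.* Fix a nontrivial additive character $\psi$ of $\mathbb F$, and set $\varphi(a)=|\mathbb E\,\psi(ax_{v_0})|$. The eigenvector equation and Step 2 give
$$\varphi(a)\le\varphi(\lambda a)\,\varphi(a)^{r-1}+\xi.\tag{3}$$
In particular $\varphi(a)(1-\varphi(a))\le\xi$. So each $a$ satisfies $\varphi(a)\le2\xi$ or $\varphi(a)\ge1-2\xi$. Let $\mathcal I$ be the set of $a$ of the second kind.

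By (3), $\mathcal I$ is closed under multiplication by $\lambda$. For $a\in\mathcal I$, the variable $\psi(ax_{v_0})$ is within $2\sqrt\xi$ in $L^2$ of a constant of modulus one. Thus $\varphi(a+a')\ge1-4\sqrt\xi$ for $a,a'\in\mathcal I$, and $\mathcal I$ is closed under addition. Since $\mathbb F=\mathbb F_p[\lambda]$, the set $\mathcal I$ is an ideal of $\mathbb F$.

Suppose $\mathcal I=\mathbb F$. Parseval's identity gives $\sum_a\mu(a)^2\ge1-4\xi$, so $x$ equals a constant $a$ outside at most $4\xi n$ vertices. Some star avoids these vertices, whence $ra=\lambda a$. Then $x-a\mathbf 1\in\mathcal E(\emptyset,\emptyset)$, and it is zero by Lemma 4. As $x$ has a zero coordinate, $x=0$, a contradiction.

Hence $\mathcal I=\{0\}$. Fourier inversion gives $\mu(0)\le q^{-1}+2\xi\le q^{-1}+n^{-\alpha}$. ∎

### F. Multiplicities

Fix a prime $p_0\in[n,2n]$. At most $n$ points of characteristic $p_0$ have positive multiplicity, and each has $q\ge n$.

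**Proposition 11.** *There is a constant $m_1$ such that w.h.p. $\nu_G\le m_1$ at all points of characteristic $p_0$. Moreover, Theorem 2(ii) holds.*

*Proof.* A *move* chooses two independent uniform directed edges $(u,w)$ and $(u',w')$. It is valid if the four vertices are distinct and $uw'$, $u'w$ are not edges. This fails with probability $O(1/n)$. A valid move replaces $uw,u'w'$ by $uw',u'w$, and an invalid move does nothing. A valid move is undone by the choice $(u,w'),(u',w)$. So the uniform law is stationary, and a sequence of random moves has the same law when read backwards.

*Step 1: Lowering the multiplicity.* A valid move gives $A'=A-yz^\top-zy^\top$, where $y=\mathbf e_u-\mathbf e_{u'}$ and $z=\mathbf e_w-\mathbf e_{w'}$. Call it a *descent* at $\mathfrak m$ if $y$ and $z$ are independent as functionals on $\ker(A-\lambda I)$.

For $x\in\ker(A-\lambda I)$ and $x'\in\ker(A'-\lambda I)$, symmetry of $A$ gives
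$$(y^\top x)(z^\top x')+(z^\top x)(y^\top x')=0.$$
For a descent this forces $y^\top x'=z^\top x'=0$. Hence
$$\ker(A'-\lambda I)=\ker(A-\lambda I)\cap y^\perp\cap z^\perp,\tag{4}$$
and the multiplicity drops by exactly two.

Suppose $G$ is good and $\nu_G(\mathfrak m)>m_0+2$. Given $(u',w')$, apply Lemma 6(b) to the eigenvectors that vanish at $u'$ and $w'$. It shows that a random move is a descent with probability at least $\kappa/3$.

*Step 2: Undoing a descent is unlikely.* Suppose $G'$ is good and $\nu_{G'}(\mathfrak m)>m_0$. By (4), a move from $G'$ can undo a descent only if its independent uniform vertices $u,u'$ lie in the same class of the eigenspace. Every class lies in the zero set of a nonzero eigenvector. By Lemma 6(b) and Proposition 10, the probability is at most
$$\sigma(\mathfrak m)=\min\{\varepsilon,\ q^{-1}+n^{-\alpha}\}.$$

*Step 3: Comparing the two directions.* Let $\Omega$ be a set of good graphs of probability $1-o(1)$, and let $\mathcal Q$ be a set of points. Fix $m\ge m_0$ and $j\ge1$. Run $j$ moves $G_0\to\dots\to G_j$ from a uniform $G_0$.

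Suppose $\nu_{G_0}(\mathfrak m)>m+2j$ for some $\mathfrak m\in\mathcal Q$. By Step 1, with conditional probability at least $(\kappa/3)^j$, either some $G_i$ lies outside $\Omega$ or all $j$ moves are descents at $\mathfrak m$. The first event has unconditional probability $o(1)$.

To bound the second event with all $G_i\in\Omega$, read the sequence backwards. Take a union bound over the points with $\nu_{G_j}>m$, and apply Step 2 to each move. This gives
$$\Pr\big[\exists\,\mathfrak m\in\mathcal Q:\nu_G(\mathfrak m)>m+2j\big]\le o(1)+(3/\kappa)^j\max_{G'\in\Omega}\sum_{\mathfrak m\in\mathcal Q,\ \nu_{G'}(\mathfrak m)>m}\sigma(\mathfrak m)^j.\tag{5}$$

*Step 4: Two applications.* First let $\Omega$ be all good graphs and $\mathcal Q$ the points of characteristic $p_0$. Take $m=m_0$ and $j=\lceil2/\alpha\rceil$. The sum in (5) is at most $n(2n^{-\alpha})^j=o(1)$. This proves the first claim, with $m_1=m_0+2j$.

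Now let $\Omega$ be the good graphs that satisfy the first claim, let $\mathcal Q$ be all points, and take $m=m_1$. By Lemma 7(b), the sum in (5) has at most $n^{C_2}$ terms. The terms with $q>n^\alpha$ contribute $o(1)$ if $j>C_2/\alpha$. For $j\ge3$, the others contribute at most
$$\varepsilon^{j-3}\sum_{q\ge2}q\,(2/q)^3\le8\varepsilon^{j-3}.$$
Since $3\varepsilon/\kappa=0.3$, every sufficiently large fixed $j$ satisfies
$$\Pr\big[\max_{\mathfrak m}\nu_G(\mathfrak m)>m_1+2j\big]\le8\varepsilon^{-3}(0.3)^j+o(1).$$
This is Theorem 2(ii). ∎

### G. Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Parts (i) and (ii) are Propositions 10 and 11. For (iii), fix a good graph and a point of multiplicity at most $m$. Add $k'\ge m$ random anchors one at a time, and follow the space of eigenvectors vanishing on them.

If a nonzero eigenvector survives, at least $k'-m$ anchors were common zeros of the current nonzero space. By Proposition 10, this has probability at most
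$$\binom{k'}m\big(q^{-1}+n^{-\alpha}\big)^{k'-m}.\tag{6}$$

Let $S$ be the set of the first $k_0=m_1+\lceil2/\alpha\rceil$ anchors. Sum (6) over the at most $n$ relevant points of characteristic $p_0$. With Proposition 11, this shows that w.h.p. $\mathcal E(\emptyset,S)=0$ at all points of that characteristic.

By Lemma 7(b), no real eigenvector then vanishes on $S$. The orthogonal complement of the walk vectors is $A$-invariant and vanishes on $S$, so it is zero. Thus the walk vectors span $\mathbb R^V$.

Lemma 7(b) also shows that $\mathcal E(\emptyset,S)\ne0$ at no more than $n^{C_2}$ points. We eliminate these with $10m$ further anchors, where $m=\lfloor(k-k_0)/10\rfloor$. By increasing $C$, we may assume that $m$ is large. By part (ii), all multiplicities are at most $m$, except with probability $Ce^{-cm}+o(1)$.

Apply (6), using $\binom{10m}m\le28^m$. The surviving points with $q>n^{\alpha/2}$ contribute at most $n^{C_2}28^m(2n^{-\alpha/2})^{9m}=o(1)$. The others contribute at most
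$$28^m\sum_{q\ge2}q\,(1.1/q)^{9m}=O\big((28\cdot0.55^9)^m\big)=O(2^{-m}).$$
So, with probability at least $1-Ce^{-ck}-o(1)$, no nonzero eigenvector at any point vanishes on all the anchors.

On this event, let $M$ be the group generated by the walk vectors. View $\mathbb Z^V/M$ as a $\mathbb Z[X]$-module, with $X$ acting as $A$. If it is nonzero, it has a simple quotient $\mathbb Z[X]/\mathfrak m=\mathbb F$, since it is finitely generated. The images $x_v\in\mathbb F$ of the vectors $\mathbf e_v$ are not all zero. They satisfy $\sum_{u\sim v}x_u=\lambda x_v$ and vanish on the anchors. This is impossible, so $M=\mathbb Z^V$. ∎

*Proof of Theorem 1.* We use the Lindemann–Weierstrass theorem [26]: the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Write $K_t=\sum_\zeta e^{-t\zeta}P_\zeta$, where the eigenvalues $\zeta$ of $L$ and the entries of the spectral projections $P_\zeta$ are algebraic. The same decomposition applies to $K'_t$.

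(i) By linearity, suppose that all readings of $f$ vanish. Then $(P_\zeta f)(a_i)=0$ for all $\zeta$ and $i$. For rational $f$ this follows from Lindemann–Weierstrass. For a time interval it follows from the linear independence of the functions $t\mapsto e^{-t\zeta}$. Hence $f$ is orthogonal to all walk vectors, and $f=0$ by Theorem 2(iii).

(ii) Assume that $G$ is connected and that the walk vectors generate $\mathbb Z^V$. Let $V'$ be the vertex set of $G'$, and put $\Delta=rL$ and $\Delta'=rL'$. Both are symmetric integer matrices. By Lindemann–Weierstrass, the spectral projections of the two graphs agree on the anchors. Therefore
$$\big\langle\Delta^h\mathbf e_{a_i},\Delta^{l}\mathbf e_{a_j}\big\rangle=\big\langle\Delta'^{\,h}\mathbf e_{a'_i},\Delta'^{\,l}\mathbf e_{a'_j}\big\rangle\qquad\text{for all }h,l\ge0.$$
Since $\Delta=rI-A$, the vectors $\Delta^h\mathbf e_{a_i}$ also generate $\mathbb Z^V$. So the rule $\Delta^h\mathbf e_{a_i}\mapsto\Delta'^{\,h}\mathbf e_{a'_i}$ defines a linear isometry $Q:\mathbb Z^V\to\mathbb Z^{V'}$ with $Q\Delta=\Delta'Q$.

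An integer vector of length one is a signed coordinate vector. Hence $Q\mathbf e_v=\pm\mathbf e_{\pi(v)}$ for an injection $\pi:V\to V'$ with $\pi(a_i)=a'_i$. The coordinate subspace on $\pi(V)$ is $\Delta'$-invariant, so $\pi(V)$ is a union of components of $G'$. As $G'$ is connected, $\pi$ is a bijection. Finally, $\Delta'_{\pi(u)\pi(v)}=\pm\Delta_{uv}$ for all $u,v$, so $\pi$ is an isomorphism. ∎

*Proof of Corollary 1.* The anchors are distinct w.h.p. Let $\phi$ denote the characteristic polynomial, and put $\Gamma=(zI-A)^{-1}$. For distinct anchors $a,a'$, Jacobi's identity for minors gives
$$\Gamma_{aa}=\frac{\phi_{G-a}}{\phi_G},\qquad\Gamma_{aa}\Gamma_{a'a'}-\Gamma_{aa'}^2=\frac{\phi_{G-\{a,a'\}}}{\phi_G}.$$
Also $\Gamma_{aa'}\ge0$ for large $z$. So the listed spectra determine $n$ and all entries of all powers of $A$ between anchors. Repeat the preceding argument with adjacency matrices in place of Laplacians. The map $\pi$ is a bijection because the two graphs have the same order. ∎

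## V. Conclusions and Limitations

Constant-shot identifiability holds on random regular graphs when the anchors observe the heat kernel exactly. It extends from one source to arbitrary sources, and to the graph itself.

### A. Technical Discussions

Spanning $\mathbb R^V$ determines the Laplacian only up to an orthogonal change of basis. Generating $\mathbb Z^V$ also determines the vertices, since up to sign they are the shortest vectors of that lattice. This is why every prime has to be treated.

Theorem 2(ii) has a consequence of its own. The minimum number of generators of the sandpile group is one less than the largest nullity of $rI-A$ modulo a prime. It is therefore bounded in probability, with an exponential tail.

### B. Existing Limitations

The results are uniqueness theorems for exact data. They give no efficient reconstruction algorithm and no robustness to noise. Any data that identify most regular graphs must carry $\Omega(n\log n)$ bits, so a bounded number of readings must be very precise. The constants from the proof are large, and we report no experiments.

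For fixed $k$, Theorem 1(ii) leaves a failure probability of $Ce^{-ck}$. We do not prove that this probability tends to zero as $n$ grows.

### C. Future Extensions

It remains open whether a fixed number of anchors, perhaps a single one, determines the graph w.h.p. It would also be interesting to know how many anchors allow reconstruction in polynomial time.
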